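# The Worst-Case Specificity of Objective Bayesian Edge Screening for Ising Networks with Bounded Associations

Claude

*Autonomous unpublished manuscript*

## Abstract

Objective Bayesian edge screening for the Ising model places the boundary between spike and slab at three pseudolikelihood standard errors, whatever the size of the network. These standard errors can be too small. We determine how small, up to factors that depend only on a bound $b$ on the absolute associations. If the graph of negative associations can be colored with $\chi$ colors, the worst-case ratio of the true to the reported variance of an absent edge is of order $\chi$. In particular, the ratio is bounded over all networks with associations in $[0,b]$, regardless of their size, density and main effects. The constant in this bound is not explicit. We then express the worst-case large-sample specificity of edge screening exactly in terms of this ratio, for the uniform structure prior and exact EM iterations started at the maximum pseudolikelihood estimate. In this setting, a cutoff of order $\sqrt\chi$ is necessary and sufficient for a prescribed specificity, and no fixed cutoff works for all sign patterns.

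*Keywords:* Ising model, pseudolikelihood, spike and slab, sandwich variance, ferromagnet

## Introduction

Psychometric networks of binary variables are usually described by the Ising model, which assigns to $\mathbf x\in\{0,1\}^p$ the probability

$$\pi(\mathbf x)\propto\exp\Big(\sum_i\mu_ix_i+\sum_{i<j}\sigma_{ij}x_ix_j\Big).\tag{1}$$

The edge $i$–$j$ is absent when $\sigma_{ij}=0$. We call a network *positive* if none of its associations is negative.

Marsman, Huth, Waldorp, and Ntzoufras (2022) screen for edges by combining the joint pseudolikelihood of Besag (1975) with the EM variable selection method of Ročková and George (2014). Their spike and slab intersect at three standard errors, computed from the pseudolikelihood's Hessian, with the aim of a specificity of 99.7%. The resulting penalty depends on the sample size alone. This raises the question of what specificity such a network-free calibration can guarantee, and whether a better cutoff would do.

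Pseudolikelihood standard errors are known to be too small in practice (Keetelaar, Sekulovski, Borsboom, & Marsman, 2024; see also Miller, 2021). Arena and Marsman (2026a, 2026b) find a shortfall of about 30%, explain it by each association being counted roughly twice, and correct it with a matrix estimated for the network at hand. These results do not bound the worst case. Theoretical analyses of the pseudolikelihood's score and curvature assume bounded row sums $\sum_j|\sigma_{ij}|$ (Dagan, Daskalakis, Dikkala, & Kandiros, 2021; Deb, 2025), or a bounded operator norm together with a mixing inequality (Daskalakis, Kandiros, & Yao, 2025). Dense networks with associations of a fixed size meet neither condition uniformly in $p$. For them, the Cauchy–Schwarz inequality shows only that the reported variance is too small by a factor of at most $p$.

This paper has three goals. The first is to construct networks on which the calibration fails as badly as possible, up to a constant. The second is to prove the matching upper bound. It says that for bounded associations only the negative edges can make the error large, and it needs no assumption on row sums, main effects or mixing. This case matters because Marsman et al. simulate positive networks and note that negative associations are scarce in their kind of data. The third goal is to turn these bounds into the worst-case large-sample specificity of the EM procedure.

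We first specify the procedure and state the results. We then give the examples and reduce the upper bound to one inequality, which Appendices A and B prove. Appendix C analyzes the EM iterations.

## Model Specification

### The Joint Pseudolikelihood

Let $m(t)=1/(1+e^{-t})$, set $\sigma_{ii}=0$, and write

$$h_i=\mu_i+\sum_j\sigma_{ij}x_j,\qquad m_i=m(h_i),\qquad\varepsilon_i=x_i-m_i.$$

For a function $g$, let $\Delta_ig=g|_{x_i=1}-g|_{x_i=0}$ and $g^\pm=\max(\pm g,0)$. We identify a direction in the parameter space with a polynomial $f=\sum_i\alpha_ix_i+\sum_{i<j}A_{ij}x_ix_j$, where $A$ is symmetric with zero diagonal, and put $u_i=\Delta_if$. The score of one observation in this direction is

$$\mathcal Lf=\sum_i\varepsilon_iu_i=\sum_i\big(f-\mathbb E(f\mid\mathbf x^{(i)})\big),$$

where $\mathbf x^{(i)}$ omits $x_i$. The expected negative Hessian $\mathbf H$ and the score covariance $\mathbf J$ have quadratic forms

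$$H=\sum_i\mathbb E(\varepsilon_i^2u_i^2)=\mathbb E(f\mathcal Lf),\qquad J=\mathbb E(\mathcal Lf)^2.\tag{2}$$

Both are positive definite.

Given $n$ independent observations, let $\hat\sigma_e$ be the maximum pseudolikelihood estimate for edge $e$. Let $V_e$ be the corresponding diagonal entry of the inverse negative Hessian at the estimate. Standard asymptotics (Arnold & Strauss, 1991) give

$$\frac{\hat\sigma_e-\sigma_e}{\sqrt{V_e}}\xrightarrow{d}\mathcal N(0,\kappa_e),\qquad\kappa_e=\frac{(\mathbf H^{-1}\mathbf J\mathbf H^{-1})_{ee}}{(\mathbf H^{-1})_{ee}}.\tag{3}$$

We call $\kappa_e$ the *inflation factor* of the edge.

### The Edge Screening Procedure

The spike is $\mathcal N(0,\xi V_e)$ and the slab is $\mathcal N(0,nV_e)$, each with prior probability one half. The main effects have standard normal priors. For a cutoff $z>0$, the penalty $\xi$ solves

$$\frac{n\log(n/\xi)}{n/\xi-1}=z^2,\tag{4}$$

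so that the two densities cross at $\pm z\sqrt{V_e}$. Marsman et al. use $z=3$. We start EM at the maximum pseudolikelihood estimate, use exact M-steps, and allow any stopping rule. An edge is retained if its final inclusion probability is at least one half. We write $\mathrm{SPE}_n(\pi)$ for the expected proportion of absent edges that are pruned.

## Worst-Case Specificity

For $b>0$ and an integer $\chi\ge1$, let $\mathcal M(b,\chi)$ contain the models (1) that satisfy two conditions:

- $|\sigma_{ij}|\le b$ for all pairs.
- The nodes can be split into at most $\chi$ groups, with no negative association inside a group.

The number of nodes and the main effects are unrestricted. Positive networks have $\chi=1$, and $\chi=d+1$ suffices if no node has more than $d$ negative edges. Let $\kappa^*(b,\chi)$ be the supremum of $\kappa_e$ over these models and their absent edges.

**Theorem 1.** *For every $b>0$ there is $c(b)>0$ such that, for all $\chi\ge1$,*

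$$\kappa^*(b,\chi)\ge\max\Big\{\frac4{2-\tanh^2(b/4)},\ c(b)\chi\Big\}.$$

**Theorem 2.** *For every $b>0$ there is $C(b)<\infty$ such that $\mathbf J\preceq C(b)\chi\,\mathbf H$ for all $\chi\ge1$ and all models in $\mathcal M(b,\chi)$. In particular, $\kappa^*(b,\chi)\le C(b)\chi$.*

**Theorem 3.** *For the screening procedure specified above, with a fixed cutoff $z>0$,*

$$\inf_\pi\ \liminf_{n\to\infty}\ \mathrm{SPE}_n(\pi)=2\Phi\Big(z\big/\sqrt{\kappa^*(b,\chi)}\Big)-1,$$

*where $\Phi$ is the standard normal distribution function and $\pi$ ranges over the models in $\mathcal M(b,\chi)$ that have an absent edge.*

The smallest cutoff that guarantees the intended specificity $2\Phi(3)-1$ is therefore $3\sqrt{\kappa^*(b,\chi)}$, which is of order $\sqrt\chi$ for fixed $b$. If the signs are unrestricted, the guaranteed specificity is zero for every fixed cutoff, however small $b$ is.

## Networks with Large Inflation Factors

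Two examples prove Theorem 1. We describe them in the variables $y_i=2x_i-1$. This reparameterization divides each association by four and leaves $\kappa_e$ unchanged.

**The Positive Case.** Let $\pi\propto\exp\{\tfrac b4(y_1y_2+y_3y_4)\}$ and $\rho=\tanh(b/4)$. For $\alpha,\beta\in\{-1,1\}$, the polynomials $(y_1+\alpha y_2)(y_3+\beta y_4)$ are orthogonal eigenfunctions of $\mathcal L$. Their eigenvalues and variances are

$$\lambda_{\alpha\beta}=2-(\alpha+\beta)\rho,\qquad v_{\alpha\beta}=4(1+\alpha\rho)(1+\beta\rho).$$

These polynomials are odd under a sign change of either pair, which the monomials $y_i$, $y_1y_2$ and $y_3y_4$ are not. They therefore span a separate block of $\mathbf H$ and $\mathbf J$, on which these matrices are $\mathrm{diag}(\lambda v)$ and $\mathrm{diag}(\lambda^2v)$. The coefficient of an absent edge is a signed sum of the four coordinates of this block. Hence

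$$\kappa_e=\frac{\sum1/v_{\alpha\beta}}{\sum1/(\lambda_{\alpha\beta}v_{\alpha\beta})}=\frac4{2-\rho^2}.$$

**The Signed Case.** Let $q$ be odd. Take an isolated node $y_*$, a hub $y_0$, and $q$ disjoint blocks of $q$ nodes with sums $T_1,\dots,T_q$. Set

$$\pi\propto\exp\Big\{-\frac b8\sum_{c=1}^q(y_0+T_c)^2\Big\}.$$

Every nonzero association equals $-b$, and the model belongs to $\mathcal M(b,q+1)$. Let $e$ be the absent edge between $y_*$ and $y_0$.

By symmetry, $\mathbb E(T_c\mid y_0)=-\lambda y_0$ and $\mathrm{Var}(T_c\mid y_0)=v$ for constants $\lambda$ and $v$. For a node $k$ in block $c$, put

$$v_0=\mathbb E\,\mathrm{Var}(y_k\mid\mathbf y^{(k)})\ge\mathbb E\,\mathrm{sech}^2\big\{\tfrac b4(|y_0+T_c|+1)\big\}.$$

Given $y_0$, the probability that $y_0+T_c=t$ is proportional to $e^{-bt^2/8}$ times a binomial coefficient. Divided by the central coefficient, the latter is at most one and tends to one as $q\to\infty$. By dominated convergence, $y_0+T_c$ converges, with all its moments, to the law proportional to $e^{-bt^2/8}$ on the even integers. Thus $\lambda\to1$, $v$ stays bounded, and $v_0$ stays away from zero.

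We first bound the numerator of $\kappa_e$. Let $g$ be the polynomial whose coefficients form column $e$ of $\mathbf H^{-1}$. If $f$ has coefficient one on $y_*y_0$, then $\mathrm{Cov}(f,\mathcal Lg)=1$, so

$$(\mathbf H^{-1}\mathbf J\mathbf H^{-1})_{ee}=\mathbb E(\mathcal Lg)^2\ge1/\mathrm{Var}(f).$$

The blocks are independent given $y_0$, so $f=y_*\{y_0+\sum_cT_c/(\lambda q)\}$ has variance $v/(\lambda^2q)$.

For the denominator, $1/(\mathbf H^{-1})_{ee}$ is the minimum of $H$ over all $f$ with coefficient one on $y_*y_0$. Write the part of $f$ that involves $y_*$ as $y_*\ell$, where $\ell=y_0+a_0+\sum_ka_ky_k$, and let $\bar a=\sum_ka_k/q$, with sums over the $q^2$ block nodes. The isolated node contributes $\mathbb E\ell^2\ge(\mathbb E\,\ell y_0)^2=(1-\lambda\bar a)^2$ to $H$. Averaging over $y_*$ shows that node $k$ contributes at least $v_0a_k^2$. Since $\sum_ka_k^2\ge\bar a^2$,

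$$H\ge(1-\lambda\bar a)^2+v_0\bar a^2\ge\frac{v_0}{v_0+\lambda^2}.$$

Together, these bounds give $\kappa_e\ge q\lambda^2v_0/\{v(v_0+\lambda^2)\}$, which grows linearly in $q$. For large $\chi$, take the odd $q$ in $\{\chi-1,\chi-2\}$. The positive example covers the remaining values of $\chi$ after decreasing $c(b)$. This proves Theorem 1.

## A Size-Free Bound on the Inflation Factor

### Reduction to Positive Networks

We condition on groups of nodes, as in the coding method of Besag (1974) and the conditioning argument of Dagan et al. (2021). For groups $G_1,\dots,G_\chi$, the Cauchy–Schwarz inequality gives

$$J\le\chi\sum_c\mathbb E\Big(\sum_{i\in G_c}\varepsilon_iu_i\Big)^2.$$

Given the nodes outside $G_c$, those inside form a positive network with the same $\varepsilon_i$, and $f$ is still quadratic. It therefore suffices to prove Theorem 2 for $\chi=1$. In the rest of this section and in Appendices A and B, we assume $0\le\sigma_{ij}\le b$.

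### Two Inequalities for Pairs of Nodes

Define the measures

$$w_j=\Big(\sum_{x_j}1/\pi\Big)^{-1},\qquad w_{ij}=\Big(\sum_{x_i,x_j}1/\pi\Big)^{-1}$$

on the remaining coordinates. We write $w(g)$ for the sum of $g$ against $w$, and $|w|$ for the total mass. For fixed $j$, let $\tilde m_i$ be the conditional probability that $x_i=1$ under $w_j$, and let $\tilde\varepsilon_i=x_i-\tilde m_i$. Since $\pi\varepsilon_j=(2x_j-1)w_j$ and $w_j\tilde\varepsilon_i=(2x_i-1)w_{ij}$,

$$\mathbb E(\varepsilon_jg)=w_j(\Delta_jg),\qquad w_j(\tilde\varepsilon_ig)=w_{ij}(\Delta_ig).\tag{5}$$

In particular, $H=\sum_jw_j(u_j^2)$.

Let superscripts 0 and 1 indicate the value of $x_j$, and put $\beta_i=m_i^1-m_i^0$. The odds of $\tilde m_i$ are a weighted average of those of $m_i^0$ and $m_i^1$. Hence $\varepsilon_i^1\le\tilde\varepsilon_i\le\varepsilon_i^0=\varepsilon_i^1+\beta_i$. Moreover, $w_{ij}=\tilde m_i(1-\tilde m_i)\sum_{x_i}w_j$, and $\beta_i$ is the integral of $m'$ over an interval of length $\sigma_{ij}$ that contains the logit of $\tilde m_i$. As $\log m'$ is 1-Lipschitz,

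$$(1-e^{-\sigma_{ij}})\,w_{ij}\le\beta_i\sum_{x_i}w_j\le(e^{\sigma_{ij}}-1)\,w_{ij}.\tag{6}$$

Now let $\phi_i\ge0$ be free of $x_i$ and $\phi_j\ge0$ be free of $x_j$. An underline denotes the minimum over $(x_i,x_j)$. We expand the same difference in two ways:

$$\begin{aligned}\Delta_j(\varepsilon_i\phi_i)&=\tilde\varepsilon_i\Delta_j\phi_i-(m_i^1-\tilde m_i)\phi_i^1-(\tilde m_i-m_i^0)\phi_i^0\\&=\varepsilon_i^1(\Delta_j\phi_i)^+-\varepsilon_i^0(\Delta_j\phi_i)^--\beta_i\underline{\phi_i}.\end{aligned}$$

By (5) and (6), the quantity $\mathbb E(\varepsilon_i\phi_i\varepsilon_j\phi_j)+(1-e^{-\sigma_{ij}})\,w_{ij}(\underline{\phi_i}\,\underline{\phi_j})$ is at most

$$w_{ij}(\Delta_j\phi_i\,\Delta_i\phi_j),\tag{7}$$

and also at most

$$w_j\big(\phi_j\,[\varepsilon_i^1(\Delta_j\phi_i)^+-\varepsilon_i^0(\Delta_j\phi_i)^-]\big).\tag{8}$$

Put $S=\sum_{i\ne j}A_{ij}^2|w_{ij}|$. We apply (7) to $u_i^+$ and to $u_i^-$, and use $|\Delta_ju_i^+|+|\Delta_ju_i^-|=|A_{ij}|$. This gives

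$$J\le2\mathbb E\Big(\sum_i\varepsilon_iu_i^+\Big)^2+2\mathbb E\Big(\sum_i\varepsilon_iu_i^-\Big)^2\le2H+2S.$$

Theorem 2 thus follows from

$$S\le C'(b)H.\tag{9}$$

Applying (7) to $|u_i|$, and using $\mathbb E(\sum_i\varepsilon_i|u_i|)^2\ge0$, we also obtain

$$\sum_{i\ne j}(1-e^{-\sigma_{ij}})\,w_{ij}\big(\underline{|u_i|}\;\underline{|u_j|}\big)\le H+S.\tag{10}$$

### The Contribution of Weak Associations

Let $S_\tau$ be the part of $S$ that comes from pairs with $\sigma_{ij}\le\tau$. We show that

$$S_\tau\le8\sqrt{HS}+150\,\tau(H+S)\qquad\text{for }0<\tau\le0.1.\tag{11}$$

**A Maximal Inequality.** Fix $j$, distinct nodes $i_1,\dots,i_t$ other than $j$, and constants $a_l\ge0$. Let $M$ be the largest initial partial sum of the $a_l\varepsilon^1_{i_l}$, including the empty sum. Then

$$w_j(M^2)\le\sum_la_l^2|w_{i_lj}|.\tag{12}$$

The proof adapts the argument of Matuła (1992) for negatively associated variables. Put $M_{t+1}=0$ and $M_l=(a_l\varepsilon^1_{i_l}+M_{l+1})^+$, so that $M=M_1$. We have $M_l^2\le(a_l\tilde\varepsilon_{i_l}+M_{l+1})^2$. In a positive network, $M_{l+1}$ is nonincreasing in $x_{i_l}$, so (5) makes the cross term nonpositive. It also gives $w_j(\tilde\varepsilon_i^2)=|w_{ij}|$, and induction proves (12). The same proof applies with $-\varepsilon^0$ in place of $\varepsilon^1$.

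**Truncation.** The following sums run over ordered pairs with $\sigma_{ij}\le\tau$ and $A_{ij}\ne0$. Let $c_{ij}=|A_{ij}|/\{4(e^{\sigma_{ij}}-1)\}$, which lies in $[2|A_{ij}|,\infty]$. Write $[u]_c$ for the truncation of $u$ to $[-c,c]$, and define

$$R=\sum A_{ij}\,w_{ij}\big(\Delta_i[u_j]_{c_{ij}}\big)=\sum w_j\big(A_{ij}\tilde\varepsilon_i[u_j]_{c_{ij}}\big).$$

The product $A_{ij}\Delta_i[u_j]_{c_{ij}}$ is nonnegative. It equals $A_{ij}^2$ unless $|u_j|>c_{ij}$ for some value of $x_i$. If this exception occurs for both $u_i$ and $u_j$, then both underlined absolute values are at least $c_{ij}/2$, and so

$$A_{ij}^2\le64(e^{\sigma_{ij}}-1)^2\,\underline{|u_i|}\;\underline{|u_j|}\le75\tau(1-e^{-\sigma_{ij}})\,\underline{|u_i|}\;\underline{|u_j|}.$$

By (10), $S_\tau\le2R+75\tau(H+S)$.

In the second expression for $R$, replace $\tilde\varepsilon_i$ by $\varepsilon_i^1$ where $A_{ij}u_j>0$, and by $\varepsilon_i^0$ elsewhere. By (6), this lowers $R$ by at most $S_\tau/4$. Fix $j$ and order the nodes $i$ by decreasing $c_{ij}$. Where $u_j>0$, the terms with $A_{ij}>0$ add up to

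$$\int_0^{u_j}\sum_{i:\,A_{ij}>0,\ c_{ij}>t}A_{ij}\varepsilon_i^1\,\mathrm dt\le u_jM,$$

with $M$ as in (12). The other three sign combinations are handled in the same way. Applying (12) and the Cauchy–Schwarz inequality to all four, and summing over $j$, gives $R\le2\sqrt{HS}+S_\tau/4$. This proves (11).

Thus, if (9) failed, nearly all of $S$ would come from associations bounded away from zero. Appendix B excludes this by showing that $\mathbb E(\sum_i\varepsilon_i|u_i|)^2$ would then be negative.

## Numerical Illustrations

Table 1 evaluates the bounds that Theorems 1 and 3 give for positive networks. The default cutoff cannot guarantee more than 96.6% specificity, even when all associations are weak. A cutoff that works for positive associations of every size would have to be at least twice the default.

| $b$ | $\kappa^*(b,1)$ is at least | Guaranteed specificity at $z=3$ is at most | Cutoff needed is at least |
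|---|---|---|---|
| $\to0$ | 2.00 | .966 | 4.24 |
| 2 | 2.24 | .955 | 4.49 |
| 4 | 2.82 | .926 | 5.04 |
| $\to\infty$ | 4.00 | .866 | 6.00 |

Table 1. *Large-sample limits of edge screening on positive networks (rounded).*

Marsman et al. observed higher specificities in simulations. We offer a heuristic explanation, which no proof relies on. In a one-parameter normal approximation, EM shrinks an estimate at the boundary by a factor of about $1+1/(2\xi)$. The effective cutoff is then 3.64, 3.97 and 4.10 for $n=100$, $500$ and $1{,}000$. With $\kappa_e=2$, these cutoffs give specificities of .990, .995 and .996. The reported ranges under the uniform prior are .990–.995, .994–.998 and .996–.997. Shrinkage thus appears to offset the inflation at these sample sizes, and Theorem 3 shows that it does not do so in the limit.

## Discussion

For associations of bounded size, we have determined the order of the worst-case error in the variance that edge screening uses. It is the chromatic number of the negative edges. A calibration that ignores the size of the network is therefore possible when each node has few negative edges, and impossible in general.

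Theorem 2 also applies beyond screening. Being a matrix inequality, it passes to every submodel that contains the true edges. Furthermore, $H=\mathbb E(f\mathcal Lf)\le\{\mathrm{Var}(f)J\}^{1/2}$ yields $H\le C(b)\chi\,\mathrm{Var}(f)$. The curvature of the pseudolikelihood thus exceeds the Fisher information of the full likelihood by at most the factor $C(b)\chi$.

The results have two limitations. First, Theorem 3 lets $n$ grow for each fixed network, and its extremal networks contain very weak edges that only large samples resolve. It concerns the screening step and says nothing about the Gibbs step that follows it. Second, our proof of Theorem 2 is by contradiction and does not supply a usable value of $C(b)$. We do not know whether the constant can be taken independent of $b$. If it can, the positive example shows that it is at least four.

## References

Arena, G., & Marsman, M. (2026a). *Bayesian inference for discrete Markov random fields through coordinate rescaling.* (arXiv:2601.17205)

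Arena, G., & Marsman, M. (2026b). *Bayesian variable selection in discrete Markov random fields via coordinate rescaling of MoMS samplers.* (arXiv:2612.44600)

Arnold, B. C., & Strauss, D. (1991). Pseudolikelihood estimation: Some examples. *Sankhyā, Series B, 53*, 233–243.

Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *Journal of the Royal Statistical Society, Series B, 36*, 192–236.

Besag, J. (1975). Statistical analysis of non-lattice data. *The Statistician, 24*, 179–195.

Dagan, Y., Daskalakis, C., Dikkala, N., & Kandiros, A. V. (2021). *Learning Ising models from one or multiple samples.* (arXiv:2004.09370)

Daskalakis, C., Kandiros, V., & Yao, R. (2025). *Estimating Ising models in total variation distance.* (arXiv:2511.21008)

Deb, N. (2025). *Pivotal CLTs for pseudolikelihood via conditional centering in dependent random fields.* (arXiv:2510.04972)

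Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society, 51*, 898–902.

Fox, J., & Sudakov, B. (2011). Dependent random choice. *Random Structures & Algorithms, 38*, 68–99.

Keetelaar, S., Sekulovski, N., Borsboom, D., & Marsman, M. (2024). Comparing maximum likelihood and maximum pseudolikelihood estimators for the Ising model. *advances.in/psychology, 2*.

Marsman, M., Huth, K., Waldorp, L. J., & Ntzoufras, I. (2022). Objective Bayesian edge screening and structure selection for Ising networks. *Psychometrika, 87*, 47–82. (We follow the preprint, *Objective Bayesian edge screening and structure selection for networks of binary variables*.)

Matuła, P. (1992). A note on the almost sure convergence of sums of negatively dependent random variables. *Statistics & Probability Letters, 15*, 209–213.

Miller, J. W. (2021). Asymptotic normality, concentration, and coverage of generalized posteriors. *Journal of Machine Learning Research, 22*(168), 1–53.

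Ročková, V., & George, E. I. (2014). EMVS: The EM approach to Bayesian variable selection. *Journal of the American Statistical Association, 109*, 828–846.

## Appendix A: Three Lemmas on Positive Networks

Let $r_k=|\varepsilon_k|$, the probability that a Gibbs update flips node $k$. For a set of nodes $I$, put $N(I)=1+\sum_{k\in I}r_k$. Flipping $x_l$ has three effects:

- It leaves $\pi r_l$ unchanged.
- It changes $r_k$, for $k\ne l$, by a factor of at most $e^{\sigma_{kl}}$.
- It changes $N(I)$ by a factor of at most $2e^b$.

A *draw from $I$* at $\mathbf x$ returns $k\in I$ with probability $r_k/N(I)$ and is void otherwise. Draws are independent given $\mathbf x$, and quantities indexed by a void draw are zero. A distribution $\nu$ is *$\Gamma$-regular on $V$*, where $\Gamma\ge1$, if flipping one coordinate in $V$ changes $\nu/\pi$ by a factor of at most $\Gamma$.

**Lemma 1 (Local Moves).** *Let $\nu$ be $\Gamma$-regular on $V$. Sample $\mathbf x\sim\nu$ and make $t$ draws from fixed sets. Obtain $\mathbf x'$ by flipping, according to any rule, some of the drawn coordinates that lie in $V$. Then the law of $\mathbf x'$ is at most $C(b,\Gamma,t)\,\nu$.*

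*Proof.* Fix one of the $2^t$ subsets of the draws, and suppose that it lists each flipped coordinate once. The probability of $\mathbf x$ and these outcomes $k_a$ is $\nu(\mathbf x)\prod_ar_{k_a}/N(I_a)$. By the three effects above, this is at most a constant times the same expression at $\mathbf x'$. For fixed $\mathbf x'$, the latter sums over the outcomes to at most $\nu(\mathbf x')$. ∎

**Lemma 2 (Balance).** *Let $\nu$ be $\Gamma$-regular on $W$. For $K\ge0$, put*

$$U_K=\sum_{l\in W}(1-x_l)\,m(h_l-K),\qquad D_K=e^{-K}\sum_{l\in W}x_l\,m(K-h_l).$$

*For every integer $t\ge0$, both $\{U_K/\Gamma\ge2D_K+3t\}$ and $\{D_0/\Gamma\ge2U_0+3t\}$ have probability at most $2^{-t}$.*

*Proof.* Call the first event $E_t$ and let $t\ge1$. Take $\mathbf x\in E_t$ with $x_l=0$ for some $l\in W$, and let $\mathbf x'$ be the result of flipping $l$. Since the network is positive, this flip lowers $U_K$ by at most one and raises $D_K$ by at most one. Therefore $\mathbf x'\in E_{t-1}$ and $U_K(\mathbf x)\ge2\Gamma D_K(\mathbf x')$. Regularity gives $\nu(\mathbf x)\le\Gamma e^{-h_l}\nu(\mathbf x')$, and so

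$$\nu(\mathbf x)\frac{m(h_l-K)}{U_K(\mathbf x)}\le\nu(\mathbf x')\frac{e^{-K}m(K-h_l)}{2D_K(\mathbf x')}.$$

Summing over $\mathbf x$ and $l$ yields $\nu(E_t)\le\nu(E_{t-1})/2$. The second claim follows by the recoding $\mathbf x\mapsto\mathbf 1-\mathbf x$, which preserves the associations. ∎

The third lemma says that nodes which flip easily cannot be densely connected. Define

$$d_k(I)=\frac{\sum_{l\in I}r_l\sigma_{kl}}{N(I)},\qquad d(I,I')=\frac{\sum_{k\in I}r_kd_k(I')}{N(I)}.$$

**Lemma 3 (Sparsity).** *For every $\delta>0$ there is $\Lambda=\Lambda(b,\Gamma,\delta)$ such that, whenever $\nu$ is $\Gamma$-regular on $I\cup I'$,*

$$\nu\big(N(I)\ge\Lambda,\ N(I')\ge\Lambda,\ d(I,I')>\delta\big)\le\delta.$$

*Proof.* Suppose there are counterexamples with $\Lambda\to\infty$. After recoding if necessary, there is an event $E$ of probability at least $\delta/2$ on which $N(I),N(I')\ge\Lambda$ and the nodes $k$ with $x_k=0$ contribute more than $\delta/2$ to $d(I,I')$.

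Fix $K$ and $t$. Sample $\mathbf x\sim\nu$ and draw $k_0,\dots,k_t$ from $I$. As in dependent random choice (Fox & Sudakov, 2011), we pass to the neighborhood of a random node,

$$W=\{l\in I':\sigma_{k_0l}\ge\delta/4\}.$$

Let $E'$ be the event that $E$ holds, the draws are nonvoid and distinct, and $x_{k_0}=0$. Evaluating at $\mathbf x$, write $N'=N(I')$ and $R(W)=\sum_{l\in W}r_l/N'$. Since $d_{k_0}(I')\le\delta/4+bR(W)$,

$$\mathbb E[R(W);E']\ge\delta^2/(8b)-o(1).\tag{13}$$

Obtain $\mathbf x'$ by setting the drawn coordinates other than $k_0$ to one. Let $W'$ contain the $l\in W$ with $h_l(\mathbf x')<h_l(\mathbf x)+K$. Say that a draw $k$ *hits* $l$ if $x_k=0$ and $\sigma_{kl}\ge\delta/4$. On $E'$, membership of $l$ in $W'$ requires that $k_0$ hit $l$ and that fewer than $1+4K/\delta$ draws do so in total. The draws are exchangeable given $\mathbf x$, so

$$\mathbb E[R(W');E']\le(1+4K/\delta)/(t+1).\tag{14}$$

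Given a nonvoid $k_0$, the set $W$ is fixed and excludes $k_0$. The conditional law of $\mathbf x$ is proportional to $\nu r_{k_0}/N(I)$, and is $\Gamma'$-regular on $(I\cup I')\setminus\{k_0\}$ with $\Gamma'=2e^{2b}\Gamma$. By Lemmas 1 and 2, outside an event of probability $o(1)$,

$$D_0(\mathbf x)\le\Gamma'\{2U_0(\mathbf x)+3\sqrt\Lambda\},\qquad U_K(\mathbf x')\le\Gamma'\{2D_K(\mathbf x')+3\sqrt\Lambda\}.$$

From $\mathbf x$ to $\mathbf x'$, no $h_l$ decreases, and those with $l\in W\setminus W'$ increase by at least $K$. Comparing term by term, and using $e^{-K}m(K-h)\le m(-h)$, gives

$$U_0(\mathbf x)\le U_K(\mathbf x')+N'R(W')+t,\qquad D_K(\mathbf x')\le N'\{e^{-K}+R(W')\}+t.$$

Since $N'R(W)=U_0(\mathbf x)+D_0(\mathbf x)$, these four inequalities imply $R(W)\le C\{e^{-K}+R(W')\}+o(1)$ on $E'$, where $C$ depends only on $b$ and $\Gamma$. Taking $K$ large and then $t$ large, this contradicts (13) and (14). ∎

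## Appendix B: Proof of Inequality (9)

The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $b$. Suppose that (9) fails. Then there is a sequence of positive networks and polynomials with $H/S\to0$, and all limits below are along this sequence.

Sample an ordered pair of nodes and a configuration from

$$Q(i,j,\mathbf x)=A_{ij}^2\,w_{ij}(\mathbf x)/(4S).$$

This law is symmetric in $i$ and $j$, and invariant under flipping $x_i$ or $x_j$. Given $(i,j)$, it is $e^{2b}$-regular on the other nodes.

For $s$ an integer power of two, let $I_j=I_j(s)=\{k:s\le|A_{jk}|<2s\}$ and $N_j=N(I_j)$. Under $Q$, we take the $s$ for which $i\in I_j$, or equivalently $j\in I_i$. Since $w_{ij}=\pi r_j|\tilde\varepsilon_i|$ and $|\tilde\varepsilon_i|\asymp r_i$,

$$Q(i,j,\mathbf x)\asymp s^2\,\pi(\mathbf x)\,r_ir_j/S.\tag{15}$$

We extend $Q$ by one draw $k$ from $I_j$. Finally, let $\theta_{ij}$ be $N_j/(N_i+N_j)$, evaluated at $x_i=x_j=0$. Then $\theta_{ij}+\theta_{ji}=1$. By (11),

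$$\limsup Q(\sigma_{ij}\le\tau)\le150\tau\qquad\text{for }0<\tau\le0.1.\tag{16}$$

**Step 1. The totals $N_i$ and $N_j$ tend to infinity in probability.** One of the two values of $x_i$ gives $|u_j|\ge s/2$. By flip invariance and (15),

$$Q(N_j\le\Lambda)\le2Q(N_j\le2e^b\Lambda,\ |u_j|\ge s/2)\lesssim\frac\Lambda S\sum_jw_j\Big(\sum_{s\le2|u_j|}s^2\Big)\lesssim\frac{\Lambda H}S\to0.$$

The claim for $N_i$ follows by symmetry.

**Step 2. The drawn node has little effect on the flip probabilities.** We claim that

$$\mathbb E_Q\big[\sigma_{ik}+d_k(I_i)+d_k(I_j)\big]\to0.\tag{17}$$

Condition on $(i,j)$ and apply Lemma 3 to the sets $I_j\setminus\{i\}$ and $I_i\setminus\{j\}$, and to the first of these with itself. Restoring the omitted nodes raises the densities by at most $2b(1/N_i+1/N_j)$. By Step 1, the bounded variables $d(I_j,I_i)$ and $d(I_j,I_j)$ tend to zero in mean. They are the conditional means of $d_k(I_i)$ and $d_k(I_j)$. By (15), the conditional mean of $\sigma_{ik}$ given $(j,s,\mathbf x)$ is $\lesssim d(I_j,I_j)$ whenever $N_j\ge2$. This proves (17).

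**Step 3. The drawn node has little effect on $u_i$.** We claim that

$$\mathbb E_Q\big[\theta_{ij}\min(1,|A_{ik}|/s)\big]\to0.\tag{18}$$

Fix $\delta,\tau>0$. Since $\theta_{ij}/N_j\lesssim1/N_i$, summing over $j$ first in (15) gives

$$\mathbb E_Q\big[\theta_{ij};\,|A_{ik}|\ge\delta s,\ \sigma_{ik}\le\tau\big]\lesssim\frac1S\sum_{\substack{i\ne k\\\sigma_{ik}\le\tau}}\ \sum_{s\le|A_{ik}|/\delta}s^2\,\mathbb E\Big(r_ir_k\sum_{j\in I_i}\frac{r_j}{N_i}\Big)\lesssim\frac{S_\tau}{\delta^2S}.$$

Also, $Q(\sigma_{ik}>\tau)\to0$ by (17). By (11), the upper limit in (18) is $\lesssim\delta+\tau/\delta^2$. Let $\tau\to0$ and then $\delta\to0$.

**Step 4. The bound (8) is negligible.** For fixed $j$ and $s$, define

$$a_i=\frac{\theta_{ij}(\Delta_j|u_i|)^+}{2s},\qquad F=\sum_{i\in I_j}a_i\varepsilon_i^1,\qquad\tilde F=-\sum_{i\in I_j}\frac{\theta_{ij}(\Delta_j|u_i|)^-}{2s}\,\varepsilon_i^0.$$

We claim that

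$$\sum_{j,s}s^2\,w_j(F^++\tilde F^+)=o(S).\tag{19}$$

Let $N$ be $N_j$ evaluated at $x_j=1$, and let $G=F^+/N$. Each $a_i$ lies in $[0,1]$ and is free of $x_i$ and $x_j$, so $|F|\le N-1$. From $\varepsilon_k^1\le\tilde\varepsilon_k$ and (5),

$$w_j(NG^2)=w_j(FG)\le\sum_{k\in I_j}w_{kj}(|\Delta_kG|)\lesssim\sum_{k\in I_j}\mathbb E(r_jr_k|\Delta_kG|).$$

For $i\ne k$, we have $|\Delta_k\varepsilon_i^1|\lesssim r_i\sigma_{ik}$. Therefore

$$|\Delta_kG|\lesssim\frac{|\Delta_kF|+|\Delta_kN|}{N_j}\lesssim\frac1{N_j}\Big(1+\sum_{i\in I_j\setminus\{k\}}r_i\,(\sigma_{ik}+|\Delta_ka_i|)\Big).$$

The function $t\mapsto|t+A_{ij}|-|t|$ is 2-Lipschitz and bounded by $2s$. Also, $|\Delta_k\theta_{ij}|$ is at most $|\Delta_k\log N_i|+|\Delta_k\log N_j|$, evaluated at $x_i=x_j=0$. It follows that

$$|\Delta_ka_i|\lesssim\theta_{ij}\min(1,|A_{ik}|/s)+\frac1{N_i}+\frac1{N_j}+d_k(I_i)+d_k(I_j).$$

Combining the last three displays with (15) and Steps 1–3 gives

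$$\sum_{j,s}s^2w_j(NG^2)\lesssim S\,\mathbb E_Q\big[1/N_j+\sigma_{ik}+|\Delta_ka_i|\big]=o(S).$$

For every $\delta>0$, we have $F^+\le(N-1)(\mathbf 1\{N\le2\}+2\delta)+NG^2/\delta$. By (15) and Step 1, $\sum_{j,s}s^2w_j(F^+)\lesssim\delta S+o(S)$, and $\delta$ is arbitrary. The argument for $\tilde F$ is the same, with $x_j=0$ and $-\varepsilon_k^0\le-\tilde\varepsilon_k$. This proves (19).

**Step 5. A second moment is nonnegative.** By (7), pairs with $A_{ij}=0$ contribute at most zero to $\mathbb E(\sum_i\varepsilon_i|u_i|)^2$. Since $\theta_{ij}+\theta_{ji}=1$,

$$0\le H+2\sum_{A_{ij}\ne0}\mathbb E\big(\varepsilon_i|u_i|\,\varepsilon_j\theta_{ij}|u_j|\big).$$

Fix $L\ge4$ and write $|u_j|=\psi+(|u_j|-Ls)^+$, where $\psi=\min(|u_j|,Ls)$. Put

$$g=1-e^{-\sigma_{ij}},\qquad Y=\underline{|u_i|}\;\underline\psi\big/s^2,\qquad B=\mathbf 1\{|u_j|>(L-2)s\}.$$

Take $\phi_i=|u_i|$. For $\phi_j=\theta_{ij}\psi$ we use (8). Its sum over $i\in I_j$ is $2s\,w_j(\psi(F+\tilde F))$, so its total is at most $o(S)$ by (19). For $\phi_j=\theta_{ij}(|u_j|-Ls)^+$ we use (7), whose total is at most $S\,\mathbb E_Q(\theta_{ij}B)$. The underlined terms from the first application add up to at least $S\,\mathbb E_Q(\theta_{ij}gY)/4$. Hence

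$$\mathbb E_Q(\theta_{ij}gY)\le4\,\mathbb E_Q(\theta_{ij}B)+o(1).\tag{20}$$

**Step 6. Local moves make $Y$ large.** Make $t=900$ draws from each of $I_i$ and $I_j$. By Step 1, with probability tending to one they are nonvoid, distinct, and different from $i$ and $j$. On this event, consider a uniform point $\mathbf x'$ of the cube obtained by varying these $2t$ coordinates of $\mathbf x$.

If $t$ numbers have absolute value at least $s$, then at most $\binom t{\lfloor t/2\rfloor}\le2^t/\sqrt t$ of their subset sums lie in a half-open interval of length $s$ (Erdős, 1945). Thus each of the events $|u_i(\mathbf x')|<3s$ and $|u_j(\mathbf x')|<3s$ has probability at most $1/5$.

Let $\bar u$ be the mean of $u_j$ on the cube, and let $M$ be the largest of $|\bar u|$ and the numbers $|A_{jl}|/2$ for drawn $l$. Then $|u_j(\mathbf x)|\le(2t+1)M$. Pair each point with its antipode if $M=|\bar u|$, and with its neighbor in direction $l$ if $M=|A_{jl}|/2$. This shows that $|u_j(\mathbf x')|\ge M$ with probability at least $1/2$.

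We can therefore choose $\mathbf x'$ with $|u_i(\mathbf x')|\ge3s$ and $|u_j(\mathbf x')|\ge\max(3s,M)$. As $|A_{ij}|<2s$, this point satisfies $Y(\mathbf x')\gtrsim1+LB(\mathbf x)$. Moreover, $\theta_{ij}(\mathbf x')\asymp\theta_{ij}(\mathbf x)$. Lemma 1, applied given $(i,j)$, and (20) now give

$$\mathbb E_Q\big[\theta_{ij}g(1+LB)\big]\le C\,\mathbb E_Q(\theta_{ij}B)+o(1),$$

where $C$ depends on $b$ but not on $L$. By symmetry, $\mathbb E_Q(\theta_{ij}g)=\mathbb E_Q(g)/2$. Rearranging,

$$\tfrac12\,\mathbb E_Q(g)\le C\,Q(g<C/L)+o(1).$$

By (16) with $\tau=1/300$, the lower limit of the left side is at least $(1-e^{-1/300})/4$. Again by (16), the upper limit of the right side tends to zero as $L\to\infty$. This contradiction proves (9), and with it Theorem 2. ∎

## Appendix C: The Large-Sample Behavior of EM Screening

Fix the network. Let $\boldsymbol\eta^*$ be its parameter vector, $\ell_n$ the log pseudolikelihood, and $\hat{\boldsymbol\eta}$ its maximizer. Equation (4) implies $\xi\to0$, and $nV_e$ converges in probability to $(\mathbf H^{-1})_{ee}$.

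**The E-Step.** At a current value $\sigma_e$, the inclusion probability $\bar\gamma_e$ and the expected prior precision $\omega_e$ satisfy

$$\frac{1-\bar\gamma_e}{\bar\gamma_e}=\exp\Big\{-\frac12\Big(\frac1\xi-\frac1n\Big)\Big(\frac{\sigma_e^2}{V_e}-z^2\Big)\Big\},\qquad\omega_e=\frac{\bar\gamma_e}{nV_e}+\frac{1-\bar\gamma_e}{\xi V_e}.\tag{21}$$

**The M-Step.** This step maximizes $\ell_n-P$, where $P=\frac12\sum_i\mu_i^2+\frac12\sum_e\omega_e\sigma_e^2$. Call nonnegative weights *admissible* if $\omega_e\le2/(nV_e)$ for every present edge. Uniformly over such weights, $P(\boldsymbol\eta^*)=O_p(1)$. Since also $\ell_n(\hat{\boldsymbol\eta})-\ell_n(\boldsymbol\eta^*)=O_p(1)$, the maximizer $\boldsymbol\eta$ satisfies

$$P(\boldsymbol\eta)=O_p(1),\qquad\ell_n(\hat{\boldsymbol\eta})-\ell_n(\boldsymbol\eta)=O_p(1).$$

Concavity then gives $\boldsymbol\eta-\boldsymbol\eta^*=O_p(n^{-1/2})$. These bounds are uniform in the weights. By (21), with probability tending to one, the weights are admissible at the start and at every later iteration.

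**Pruned Edges Stay Pruned.** If an absent edge has $\bar\gamma_e<1/2$, then $\omega_e\ge1/(2\xi V_e)$. The bound on $P$ gives $\sigma_e^2/V_e=O_p(\xi)$ at the next iterate, so that again $\bar\gamma_e<1/2$. Outside an event of vanishing probability, retention therefore requires $|\hat\sigma_e|\ge z\sqrt{V_e}$. By (3), the upper limit of the retention probability is at most $2\Phi(-z/\sqrt{\kappa_e})$. The infimum in Theorem 3 is thus at least the stated value.

**The Bound Is Attained.** Suppose that $e$ is the only absent edge and that $|\hat\sigma_e|\ge(z+2\delta)\sqrt{V_e}$ for a fixed $\delta>0$. Whenever the current value has $|\sigma_e|\ge(z+\delta)\sqrt{V_e}$, Eq. (21) gives $\omega_eV_e=o(1)$, uniformly. The next iterate then satisfies

$$\ell_n(\hat{\boldsymbol\eta})-\ell_n(\boldsymbol\eta)\le P(\hat{\boldsymbol\eta})-P(\boldsymbol\eta)=o_p(1),$$

so that $\boldsymbol\eta-\hat{\boldsymbol\eta}=o_p(n^{-1/2})$. By induction, with probability tending to one, every iterate has $|\sigma_e|\ge(z+\delta)\sqrt{V_e}$. Letting $\delta\to0$ shows that $\mathrm{SPE}_n(\pi)\to2\Phi(z/\sqrt{\kappa_e})-1$ for such a network.

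Finally, take any model in $\mathcal M(b,\chi)$ and any absent edge $e$. Replace every other zero association by a small positive number. The model stays in $\mathcal M(b,\chi)$, the edge $e$ becomes its only absent edge, and $\kappa_e$ changes arbitrarily little by continuity. This proves Theorem 3. ∎
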